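# LINEAR PROGRAMMING WITH PRESCRIBED MATRIX SOLUTIONS

Claude

*Autonomous unpublished manuscript*

Gale, Kuhn, and Tucker [1951] placed the "scalar" and "vector" problems of linear programming inside a general "matrix" problem. They showed that in all three cases a single solution is recognized by linear inequalities. This paper asks whether their theory extends to several solutions taken together: which finite lists of $p\times q$ matrices consist of solutions of one and the same problem?

For scalars and vectors this is again a matter of linear inequalities. We prove that it is NP-complete for $2\times2$ matrices. For every larger fixed shape with at least two rows and two columns, it is as hard as deciding the solvability of arbitrary polynomial equations in real unknowns. For these larger shapes, a list of integer matrices can force any given real algebraic number into the field generated by the coefficients of the problem. The same construction determines the complexity of deciding whether given lines, in a space of fixed dimension at least three, are all tangent to one convex set.

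## 1. NOTATION AND PRELIMINARY LEMMAS

Transposes carry a prime. Between vectors, the signs $\geqq$ and $>$ apply to every component. The unit coordinate vectors are $e_1,e_2,\dots$, and $|z|$ is Euclidean length. The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the real solvability of finitely many polynomial equations and inequalities with integer coefficients. It contains NP.

The *matrix problem* with real data $A,B,C$ asks for a matrix $D$ that is maximal, in the entrywise order, subject to

$$Cx\geqq Dy,\quad Ax\leqq By\quad\text{for some } x\geqq0,\ y>0.\tag{1}$$

By Theorem 3 of Gale, Kuhn, and Tucker [1951], $D$ is a solution exactly when it satisfies both (1) and

$$B'u\leqq D'v,\quad A'u\geqq C'v\quad\text{for some } u\geqq0,\ v>0.\tag{2}$$

Call a list $D_1,\dots,D_N$ of $p\times q$ matrices *compatible* if some matrix problem has all of them among its solutions. The size of $A$ is unrestricted. A list of rational matrices is *compatible over* a subfield $K$ of the reals if $A,B,C$ can be taken with entries in $K$.

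The first lemma adapts the test for profit maximization of Hanoch and Rothschild [1972] and Varian [1984]. In their setting quantities and prices are observed, whereas here both are unknown.

LEMMA 1: *A list of rational matrices is compatible over $K$ if, and only if, there are vectors $y_k>0$, $v_k>0$ with components in $K$ such that*

$$v_l'(D_l-D_k)y_k\geqq0\quad\text{for all }k,l.\tag{3}$$

PROOF: Let $x_k,y_k,u_k,v_k$ satisfy (1) and (2) for $D_k$. They can be chosen over $K$, since a solvable system of weak and strict linear inequalities has a solution in the field of its coefficients. Then

$$v_l'D_ky_k\leqq v_l'Cx_k\leqq u_l'Ax_k\leqq u_l'By_k\leqq v_l'D_ly_k.$$

Conversely, assume (3). Let $Y$ have columns $y_k$, let $C$ have columns $D_ky_k$, and put

$$A=\begin{bmatrix}Y\\-Y\end{bmatrix},\qquad B=\begin{bmatrix}I\\-I\end{bmatrix}.$$

Then $D_l$ satisfies (1) with $x=e_l$, $y=y_l$. Let $u$ consist of the positive and negative parts of $D_l'v_l$. We have $B'u=D_l'v_l$, and the $k$th component of $A'u-C'v_l$ is the left side of (3). Hence $D_l$ satisfies (2) as well.

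LEMMA 2: *Compatibility of a rational list over $K$ is unaffected by applying any one of the following operations to all its members: replacing $D$ by $-D'$; repeating the last column; multiplying by a fixed positive rational; adding a fixed rational matrix.*

PROOF: In (3), the first operation exchanges the $y$'s with the $v$'s. For the second, split the last component of each $y_k$ into halves or, in the other direction, add the last two components. The remaining operations do not change the signs in (3).

## 2. THE TWO PROBLEMS

The shape $p\times q$ and the dimension $r$ below are fixed. Only the list is given as input.

PROBLEM 1: *To decide whether a list of rational $p\times q$ matrices is compatible.*

Say that a line is *tangent* to a compact convex set if it meets the set and lies in a hyperplane that has the set on one side.

PROBLEM 2: *To decide whether a list of rational lines in $\mathbb R^r$ consists of tangents to one compact convex set.*

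Theorems 1, 3, 4, and 5 give the following classification for Problem 1.

| Shape | Complexity | Numbers needed for $A,B,C$ |
|---|---|---|
| $p=1$ or $q=1$ | polynomial time | rationals suffice |
| $p=q=2$ | NP-complete | a field generated by square roots of rationals suffices |
| $p,q\geqq2$, $p+q\geqq5$ | $\exists\mathbb R$-complete | any real algebraic number can be forced into their field |

Theorem 6 shows that Problem 2 is NP-complete for $r=3$ and $\exists\mathbb R$-complete for $r\geqq4$.

We know of no earlier hardness result for either problem. Recent work on programming and games, such as that of von Stengel [2024] and Adler and von Stengel [2026], concerns the scalar case. The closest results are geometric. Universality of realization problems goes back to Mnëv [1988], and Richter-Gebert [1996] established it for four-dimensional polytopes with a prescribed face lattice. Fitting a polytope of few facets or vertices between two given ones is NP-hard in dimension three [Das and Goodrich, 1997] and $\exists\mathbb R$-complete in variable dimension [Dobbins, Holmsen, and Miltzow, 2019]. In our problems neither the faces nor their number is prescribed. Bárány, Kalai, and Pór [2023] prove an Erdős–Szekeres theorem for a stricter relative of Problem 2, in which the lines must contain edges of a polytope.

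The vector case is elementary and is recorded for comparison.

THEOREM 1: *Let $q=1$. Then Problem 1 is solvable in polynomial time, a compatible rational list is compatible over the rationals, and a list is compatible whenever all its sublists of at most $p+1$ members are. The same holds with $p$ and $q$ exchanged.*

PROOF: The positive scalars $y_k$ cancel from (3), leaving a separate rational linear system for each $v_l$. This gives the first two assertions. Normalize $v_l$ to have component sum 1 and apply Helly's theorem in dimension $p-1$ to obtain the third. Lemma 2 covers $p=1$.

## 3. MARKED LINES

To prepare for the lower bounds we put (3) into a geometric form, using the familiar lifting to a paraboloid [Edelsbrunner and Seidel, 1986].

A *marked line* in $\mathbb R^p$, $p\geqq2$, consists of a rational point $c$, its *mark*; a direction, either $e_1$ or $e_2$; and a rational number $\rho$, its *weight*. A *placement* of a list of marked lines assigns to the $k$th line a vector $m_k$ parallel to it and a vector $n_k$ perpendicular to it, so that for all $k,l$

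$$F_{kl}=|d|^2+\rho_k-\rho_l+2d'm_k-2d'n_l-2m_k'n_l\geqq0,\qquad d=c_k-c_l.\tag{4}$$

Always $F_{kk}=0$. A placement is *short* if all its vectors have length at most 1.

To interpret (4), define affine functions on $\mathbb R^p$ by

$$\lambda_k(z)=2c_k'z-|c_k|^2+\rho_k,\qquad h_l(z)=\lambda_l(z)+2n_l'(z-c_l).$$

As $n_l$ varies, $h_l$ runs once through all affine functions that agree with $\lambda_l$ on the $l$th line. Expansion gives

$$F_{kl}=\lambda_k(c_k+m_k)-h_l(c_k+m_k).\tag{5}$$

LEMMA 3: *From a list of marked lines in $\mathbb R^p$ one can compute in polynomial time one rational $p\times2$ matrix for each line, with these properties. If the matrices are compatible over $K$, the lines have a placement over $K$. If a sublist of the lines has a short placement, the corresponding matrices are compatible.*

PROOF: Use the coordinates $s=z_1+z_2$ and $\hat z=(z_2,\dots,z_p)'$. Each line has exactly one point $z_k(s)$ with a given value of $s$. For $t\in\mathbb R^{p-1}$ put

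$$\Phi_k(s,t)=t'\hat z_k(s)-\lambda_k(z_k(s)).$$

This is affine in each of $s$ and $t$. Every affine function of $z$ has a unique expression $t'\hat z-a(s)$ with $a$ affine, and it agrees with $\lambda_l$ on the $l$th line exactly when $a(s)=\Phi_l(s,t)$.

Thus the choices of $m_k$ and $n_l$ correspond, by rational affine bijections, to the choices of a number $s_k$ and a vector $t_l$. By (5),

$$F_{kl}=\Phi_l(s_k,t_l)-\Phi_k(s_k,t_l).$$

Let the integer $L$ bound the absolute values of the coordinates of the marks, and put $M=8p(L+1)$. For $y\in\mathbb R^2$ and $v\in\mathbb R^p$ with component sums 1, substitute

$$s=M(y_1-y_2),\qquad t=M(v_1-v_p,\dots,v_{p-1}-v_p)'.$$

These too are rational affine bijections. Define $D_k$ by $v'D_ky=\Phi_k(s,t)$. The inequalities (3) and (4) now coincide, so Lemma 1 gives the first property.

In a short placement $|s_k|\leqq2L+1$. The gradient of $h_l$ is $2(c_l+n_l)$, so the components of $t_l$ are at most $4(L+1)$ in absolute value. Our choice of $M$ makes the corresponding $y_k$ and $v_l$ positive. This gives the second property.

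## 4. THE CONSTRUCTION

By a *system* we shall mean finitely many real unknowns, each of the first or the second *kind*, with constraints of the following forms. The constants $\gamma$ are rational.

(I) $\pm\xi\geqq\gamma$, where $\xi$ is of either kind.

(II) $\xi\eta\geqq\gamma$, where $\xi$ is of the first kind and $\eta$ of the second.

(III) $\pm(\xi_1+\xi_2-2\xi_3)\geqq0$, where the three unknowns are of one kind and need not be distinct.

A system is *planar* if it has no constraint (III) and the graph on its unknowns formed by the constraints (II) is planar.

THEOREM 2 (representation theorem): *Fix $p\geqq2$. Let a system be given, planar if $p=2$, together with a positive integer $\Gamma$ bounding its constants in absolute value. One can construct in polynomial time a list of marked lines in $\mathbb R^p$ such that*

*(a) if the lines have a placement over $K$, the system has a solution in $K$;*

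*(b) if the system has a solution in $[-\Gamma,\Gamma]$, the lines have a short placement.*

PROOF: Each unknown will be carried by a closed chain of inequalities, a device used for packing problems by Abrahamsen, Miltzow, and Seiferth [2020]. We discard unknowns that occur in no constraint. A small rational $\varepsilon>0$ will be fixed at the end. Coordinates not displayed are zero.

*Tracks.* Each unknown receives a *track*, a closed directed path of integer points whose first two coordinates have even sum. Its steps are $(\pm1,\pm1)$, called level, or, on ramps when $p\geqq3$, $(\pm1,\pm1,\pm1)$. The first two components of the step change only at *corners*. At a corner exactly one of them changes sign, and both steps are level.

Put $e=e_1$, $\kappa=0$ for a track of the first kind, and $e=e_2$, $\kappa=2$ for one of the second kind. The track carries two sorts of marked lines, all of direction $e$.

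A *slider*, of weight $\kappa$, is marked at every point of the track except the corners where the $e$-component of the step changes sign. A *pivot* is marked between each two consecutive sliders: at the omitted corner if there is one, and otherwise at their midpoint. Its weight is $\kappa$ plus its squared distance from either slider.

The two steps at a slider $k$ have the same $e$-component $\sigma_k=\pm1$. Write $m_k=\sigma_k\alpha_ke$, and call $\alpha_k$ the *reading* of the slider.

Let a pivot $l$ follow the slider $i$ and precede the slider $k$. The $e$-components of $c_i-c_l$ and $c_k-c_l$ are $-\theta\sigma_i$ and $\theta\sigma_k$, where $\theta=1$ at a corner and $\theta=\frac12$ at a midpoint. Their components perpendicular to $e$ are opposite and nonzero. The last term of (4) vanishes for parallel lines, so $F_{il}\geqq0$ and $F_{kl}\geqq0$ say precisely that

$$\theta\alpha_i\leqq(c_k-c_l)'n_l\leqq\theta\alpha_k.\tag{6}$$

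Because the track is closed, these inequalities all hold exactly when its sliders have a common reading $\alpha$ and each pivot satisfies

$$(c_k-c_l)'n_l=\theta\alpha.\tag{7}$$

We take $\alpha/\varepsilon$ as the value of the unknown. The ordered pairs $(i,l)$ and $(k,l)$ in (6) will be called *contacts*.

Each constraint now receives a *gadget*, which has further contacts. A gadget contains pieces of track that are straight and level for twenty steps on each side of the points named below.

*Gadget for (I).* At a slider $k$ on a straight piece, add a line $l$ of direction $e$ with

$$c_k-c_l=\pm\tfrac34\sigma_ke,\qquad \rho_l=\kappa+\tfrac9{16}+\tfrac32\varepsilon\gamma.$$

The new contact is $(k,l)$, and $F_{kl}=\frac32\varepsilon(\pm\xi-\gamma)$.

*Gadget for (II).* Let the track of $\xi$ pass through

$$o+(1,-1),\quad o,\quad o+(-1,-1)$$

in that order, and the track of $\eta$ through

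$$o+(-1,3),\quad o+(0,2),\quad o+(1,3).$$

At $o$ there is a slider $k$, with $m_k=-\varepsilon\xi e_1$. At $o+(0,2)$ there is a pivot $l$. Move its mark to $o+(0,3-\theta)$ and give it weight $3+\theta^2$, where

$$\theta=\frac3{3-\varepsilon^2\gamma}>0.$$

Its weight is still $\kappa$ plus its squared distance from its two sliders, and (6) and (7) hold with this $\theta$. Hence the first component of $n_l$ is $\theta\varepsilon\eta$.

The new contact is $(k,l)$. Here $d$ is parallel to $e_2$, so it is perpendicular to both $m_k$ and $n_l$. Therefore

$$F_{kl}=(3-\theta)^2-3-\theta^2+2\theta\varepsilon^2\xi\eta=2\theta\varepsilon^2(\xi\eta-\gamma).$$

*Gadget for (III).* Here $p\geqq3$. For unknowns of the first kind, let straight pieces of their tracks pass through

$$o+(1,-1,4),\qquad o+(-1,-1,-4),\qquad o+(-3,3,0),$$

with steps $(1,1,0)$, $(-1,1,0)$, $(1,1,0)$, respectively. Add a line $l$ with mark $o$, direction $e_1$, and weight 18. The three pieces are tangent at the named points to the sphere of squared radius 18 about $o$.

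The contacts are the pairs $(k,l)$ with $k$ one of the three named sliders. If $\nu_2,\nu_3$ are the second and third components of $n_l$, the contacts require

$$\varepsilon\xi_1+\nu_2-4\nu_3\geqq0,\qquad \varepsilon\xi_2+\nu_2+4\nu_3\geqq0,\qquad \varepsilon\xi_3+\nu_2\leqq0.$$

These imply $\xi_1+\xi_2-2\xi_3\geqq0$. Conversely, if that inequality holds, they are satisfied by

$$\nu_2=-\varepsilon\xi_3,\qquad\nu_3=\varepsilon(\xi_1-\xi_2)/8.\tag{8}$$

For the opposite sign, reverse the three pieces. For unknowns of the second kind, exchange the first two coordinates and add 2 to the weights.

*Layout.* We join the pieces into tracks so that corners are at least twenty steps apart and the following spacing rule holds: two marks within distance 5 of each other either belong to one gadget or lie within ten steps on one track.

Suppose $p\geqq3$. String the gadgets along one side of a base line of direction $(1,1)$. Extend their pieces, by a fixed pattern for each sort of gadget, to ends on the base line a hundred steps apart. Arrange the pieces belonging to each unknown in a cycle. On the other side of the base line, join the end of each piece to the beginning of the next by three runs: out, along, and back. Let different connections go out by different multiples of a hundred steps. Where two runs would cross, carry one over the other at height 6, with ramps twenty steps from the crossing.

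Suppose $p=2$. We may assume that each pair of unknowns has at most one constraint (II) and each unknown at most two constraints (I). Every planar graph can be drawn, in polynomial time on an integer grid of polynomial size, with disjoint horizontal bars for vertices and nonoverlapping vertical segments for edges, each edge meeting only its own two bars [Tamassia and Tollis, 1986]. Map the axes of this drawing to the diagonal directions and magnify it by a large constant. Remove the middle of each edge, and thicken each bar with its half-edges into a simple polygon.

In each gap put two squares with diagonal sides, one with top corner $o$ and the other with bottom corner $o+(0,2)$. By disjoint corridors, join the lower square to the adjoining polygon of the first kind and the upper square to that of the second kind. There are only four cases, according to the direction from which the first polygon arrives, so a constant amount of room suffices. The counterclockwise boundaries of the enlarged polygons are the tracks, and they traverse the gadgets (II) in the required directions. Put the gadgets (I) on free straight runs.

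In both cases the number of lines and the magnitudes of their coordinates are polynomially bounded. The contacts alone imply all the constraints of the system. This proves (a).

*The remaining pairs.* For (b) we must satisfy (4) at the pairs $k\ne l$ that are not contacts. Let $F^0_{kl}$ be the value of $|d|^2+\rho_k-\rho_l$ when $\varepsilon=0$. We claim that $F^0_{kl}>0$ for every such pair. At $\varepsilon=0$ all weights lie in $[0,20]$, so only the two cases allowed by the spacing rule need examination.

First let $k,l$ be nearby lines of one track, so that $\rho_k\geqq\kappa$. If $l$ is a slider, the claim is immediate. If $l$ is a pivot, the closed ball of squared radius $\rho_l-\kappa$ about $c_l$ contains no other mark of the track except its two sliders. The claim follows again.

In a gadget (I), take coordinates in which the added mark is $(\frac34,0)$ and the marks of the piece are $(i,i)$, with $2i$ an integer. For nonzero integers $i$, the squared distance from the added mark is at least $\frac{17}{16}$ and the weights differ by $\frac9{16}$. For nonintegers $i$, it is at least $\frac5{16}$ and the weights differ by $\frac1{16}$. The reverse of the contact has $F^0=\frac98$.

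In a gadget (II), weights differ by at most 4. Marks on different pieces are more than 2 apart, except for the two marks of the contact. The reverse of the contact has $F^0=8$.

In a gadget (III), different pieces are at least 4 apart and their weights differ by at most $\frac12$. The weight of the added line exceeds each other weight by a positive amount at most 18. All marks on the pieces, except the three named ones, lie strictly outside the sphere. The claim is established.

At $\varepsilon=0$ each $F^0_{kl}$ is a multiple of $\frac1{16}$. So for the pairs in question $F^0_{kl}\geqq\max(\frac1{16},|d|^2-20)$, which gives

$$F^0_{kl}\geqq(1+|d|^2)/337.\tag{9}$$

Now take a solution in $[-\Gamma,\Gamma]$. Give each slider the reading $\varepsilon$ times the value of its unknown. Take for each pivot the shortest $n_l$ perpendicular to $e$ that satisfies (7), use (8) in the gadgets (III), and set all other vectors equal to zero. Every contact satisfies (4).

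All these vectors, and all changes in marks and weights from their values at $\varepsilon=0$, are $O(\varepsilon\Gamma)$. Hence $F_{kl}-F^0_{kl}=O(\varepsilon\Gamma(1+|d|))$, with absolute constants. Choose $\varepsilon=1/(H\Gamma)$, where $H$ is a sufficiently large absolute integer. Then (9) gives all the remaining inequalities, and the placement is short. Theorem 2 is proved.

*Remark:* If $\Gamma$ is fixed and the constants $\gamma$ come from a fixed finite set, the matrices supplied by Lemma 3 have a bounded common denominator. By Lemma 2 they may be replaced by matrices of positive integers of polynomial magnitude. The hardness assertions of Theorems 3 and 4 therefore hold even for such matrices.

## 5. TWO ROWS AND TWO COLUMNS

Membership in NP rests on the next lemma. Its use of closed chains is in the spirit of Shostak's treatment [1981] of linear inequalities in two unknowns.

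LEMMA 4: *Consider the conditions $0<s_i<1$, $i=1,\dots,w$, and finitely many inequalities $f(s_i,s_j)\geqq0$, $i\ne j$, where each $f$ has rational coefficients and is affine in each argument. If there is a solution, there is one in which every $s_i$ has the form $a+b\sqrt c$, with rationals $a,b,c$ of polynomial length. Consequently the solvability of such conditions belongs to NP.*

PROOF: If the $2\times2$ coefficient matrix of $f$ is singular, $f$ is a product of an affine function of $s_i$ and an affine function of $s_j$. Otherwise call $f$ *regular*. In that case $f=0$ expresses $s_j$ as an invertible fractional linear function of $s_i$. Call a composition of at most $2w$ such functions and their inverses a *word*; the identity is included.

Let $Z$ consist of the roots of the nonconstant factors of the nonzero singular $f$'s, the real fixed points of words other than the identity, and all midpoints of two finite numbers of the form $\mu(0)$ or $\mu(1)$, with $\mu$ ranging over words. The set $Z$ is finite. Its members, and their finite images under words, have the required form and length.

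Choose a solution that maximizes the number of regular inequalities holding with equality plus the number of unknowns with values in $Z$. Join two unknowns when a regular inequality between them holds with equality. It suffices to show that each component of this graph contains an unknown with value in $Z$.

Suppose that some component does not. A spanning tree expresses its unknowns as words $\mu_i(s)$ in one of them, $s$. Each further edge gives a word fixing the present value of $s$, and this word must be the identity. Thus all the regular equalities in the component persist as $s$ varies.

Take the largest open interval about the present value on which all $\mu_i(s)$ lie in $(0,1)$. Its ends are images of 0 or 1 under words, so its midpoint belongs to $Z$. Move $s$ toward the midpoint. Stop as soon as an unknown of the component enters $Z$ or another regular inequality becomes an equality. No factor of a singular $f$ has changed sign, so we still have a solution. The maximized number has increased, a contradiction.

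Finally, each inequality involves only two square roots and can be checked in polynomial time.

THEOREM 3: *For $p=q=2$, Problem 1 is NP-complete. A compatible rational list is compatible over a real field generated by square roots of rationals.*

PROOF: Put $y_k=(s_k,1-s_k)'$ and $v_l=(t_l,1-t_l)'$ in (3). Lemmas 1 and 4 give membership in NP and the assertion about the field.

For hardness we use the theorem of Lichtenstein [1982] that satisfiability is NP-complete for formulas with at most three literals per clause and a planar incidence graph of variables and clauses. We may suppose that no variable occurs twice in a clause and that no clause has three literals of one sign. Indeed, $P\vee Q\vee R$ can be replaced by $P\vee Q\vee\neg S$ and $S\vee R$, with $S$ new. This merely subdivides an edge, and negative clauses are treated symmetrically.

We build a planar system. Each logical variable receives an unknown of the first kind, confined to $[1,2]$.

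A *link* from $\xi$ to $\zeta$, both of the first kind, consists of a new unknown $\eta$ of the second kind and the constraints

$$\xi\eta\geqq1,\qquad\zeta\eta\geqq-1.$$

For $\xi\ne0$ it can be satisfied exactly when $\zeta/\xi\geqq-1$, and then $\eta=1/\xi$ will do. If $\xi\in[1,2]$, a new unknown $\bar\xi\in[-2,-1]$ with links in both directions is forced to equal $-\xi$.

Write a clause as $P_1\vee\neg Q_1\vee P_2\vee\neg Q_2$, and let $\alpha_i,\beta_i$ be the unknowns of $P_i,Q_i$. For an absent literal use a new unknown, fixed by constraints (I) at $\alpha_i=1$ or $\beta_i=2$. Introduce new negatives $\bar\alpha_2,\bar\beta_2$ and new unknowns $\xi,\eta$ of the first and second kinds. Impose links from $\alpha_1$ and from $\bar\alpha_2$ to $\xi$, together with

$$\beta_1\eta\geqq-1,\qquad\bar\beta_2\eta\geqq-1,\qquad\xi\eta\geqq1.$$

These amount to

$$-\alpha_1\leqq\xi\leqq\alpha_2,\qquad-1/\beta_1\leqq\eta\leqq1/\beta_2,\qquad\xi\eta\geqq1.$$

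Since $\xi$ and $\eta$ must have the same sign, they can be satisfied exactly when

$$\alpha_1\geqq\beta_1\quad\text{or}\quad\alpha_2\geqq\beta_2.\tag{10}$$

The graph belonging to a clause is a tree in which two edges have been replaced by four-cycles. At most three of its leaves are shared with other clauses. It can therefore be drawn in place of the clause vertex, and the system is planar.

A satisfying assignment, with 2 for true and 1 for false, satisfies (10) and extends to a solution in $[-2,2]$. Conversely, given any solution, declare a variable true when its unknown equals 2. A false clause would have $\alpha_i<2=\beta_i$ for both $i$, contrary to (10). Theorem 2 with $\Gamma=2$, followed by Lemma 3, finishes the reduction.

*Remarks:* Unless NP = coNP, no theorem of the alternative can certify all incompatible $2\times2$ lists by certificates checkable in polynomial time.

The last property in Theorem 1 fails without any such assumption: for every $N$ there is an incompatible list of $2\times2$ matrices whose sublists of $N$ members are all compatible. Take one large square track with gadgets for $\xi\geqq1$ and $-\xi\geqq0$ on opposite sides, separated along both arcs by more than $N$ pivots. There is no placement. But a sublist of $N$ lines omits a pivot from each arc. Cut the track at these two pivots and use the readings $\varepsilon$ and 0 on the two parts. By (9) this gives a short placement of the sublist, and Lemma 3 applies.

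## 6. LARGER MATRICES

With the constraints (III) available, systems can perform exact arithmetic. Constants of either kind come from (I). Within one kind, $\xi_1+\xi_2=\xi_3$ is expressed by $\xi_1+\xi_2=2\zeta$ and $\xi_3+0=2\zeta$. This also provides differences and halves. The equation $\xi\eta=1$ between different kinds is expressed by $\xi\eta\geqq1$ and $(-\xi)\eta\geqq-1$.

For two unknowns of the first kind, introduce $\eta_1,\eta_2$ of the second kind with

$$(1+\xi_1)\eta_1=1,\qquad(1+\xi_2)\eta_2=1,\qquad\eta_1+\eta_2=1.\tag{11}$$

These equations imply $\xi_1\xi_2=1$. They can be satisfied whenever $\xi_1\xi_2=1$ and $\xi_1>0$.

THEOREM 4: *For fixed $p,q\geqq2$ with $p+q\geqq5$, Problem 1 is $\exists\mathbb R$-complete.*

PROOF: Membership follows from Lemma 1. By Lemma 2 it suffices to prove hardness for $p\geqq3$, $q=2$.

Abrahamsen, Adamaszek, and Miltzow [2022] proved that it is $\exists\mathbb R$-complete to decide whether equations of the forms

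$$\xi=1,\qquad\xi_1+\xi_2=\xi_3,\qquad\xi_1\xi_2=1$$

have a solution with all unknowns in $[\frac12,2]$. Make these unknowns of the first kind, impose their bounds by (I), and translate the equations as above. The resulting system is solvable exactly when the given instance is, and it then has a solution in $[-3,3]$. Apply Theorem 2 with $\Gamma=3$, and then Lemma 3.

THEOREM 5: *Let $p,q\geqq2$, $p+q\geqq5$, and let $\omega$ be a real algebraic number. There is a compatible list of $p\times q$ matrices of positive integers such that, whenever all of them solve the matrix problem with data $A,B,C$, the field generated by the entries of $A,B,C$ contains $\omega$.*

PROOF: Again we may take $p\geqq3$, $q=2$. After adding an integer, assume $\omega>0$. Confine an unknown $\xi$ of the first kind to a positive rational interval containing $\omega$ and no other root of its minimal polynomial $f$, which we take with integer coefficients. The identities

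$$\xi^2=\Bigl(\frac1\xi-\frac1{\xi+1}\Bigr)^{-1}-\xi,\qquad 2\xi\zeta=(\xi+\zeta)^2-\xi^2-\zeta^2$$

produce the powers of $\xi$ by sums, differences, halves, and reciprocals of positive numbers. By (11), the equation $f(\xi)=0$ can thus be expressed by a system. This system has a solution, and every solution has $\xi=\omega$.

Apply Theorem 2 with $\Gamma$ large enough for the constants and for one solution. Lemma 3 gives a compatible list. If that list is compatible over $K$, the system has a solution in $K$, whence $\omega\in K$. Lemma 2 makes the entries positive integers.

*Remark:* By Theorem 6 of Gale, Kuhn, and Tucker [1951], $D$ solves the matrix problem exactly when the zero-sum game

$$\begin{bmatrix}A&-B\\-C&D\end{bmatrix}$$

has value zero and has optimal strategies using every row and column of $D$. Theorems 3–5 therefore apply equally to the question whether several given blocks $D_k$ admit one common border that makes each of them such a game.

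## 7. TANGENT LINES

Problem 2 asks for a point $z_k$ on each line and a nonconstant affine function $g_l$ vanishing on each line, with

$$g_l(z_k)\geqq0\quad\text{for all }k,l.\tag{12}$$

The convex set can then be taken as the hull of the $z_k$. By (5), a placement is a choice of this sort in which the side of each hyperplane is prescribed. A fixed frame of additional lines will enforce the sides.

THEOREM 6: *Problem 2 is NP-complete for $r=3$ and $\exists\mathbb R$-complete for each fixed $r\geqq4$.*

PROOF: Membership in $\exists\mathbb R$ follows from (12). For $r=3$, write $z_k$ and $g_l$ in homogeneous coordinates, up to positive factors. Then $z_k$ ranges over an open half-plane and $g_l$ over a plane without its origin. Each range is a union of boundedly many open sectors with rational generators. Guess the sectors, and write each choice as $sa+(1-s)b$, where $a,b$ are the generators and $0<s<1$. Lemma 4 gives membership in NP.

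For hardness, let $Q=[-1,1]^r$. The *frame* consists of the lines containing the edges of $Q$ and, for each facet, one line through its center parallel to one of its edges.

Suppose that all these lines are tangent to a compact convex set $W$. The function $g$ belonging to the central line of a facet is constant on each parallel edge line of that facet. These constants are nonnegative and have mean zero, so $g$ vanishes on the facet. Since $W$ also meets the hyperplane of the opposite facet, it lies on the same side as $Q$. Hence $W\subseteq Q$, and $W$ meets every edge of $Q$.

For any unit vector $a$ there is an edge of $Q$ on which

$$a'z\geqq\sum_i|a_i|-2\min_i|a_i|\geqq\max_i|a_i|\geqq r^{-1/2};$$

the second inequality uses $r\geqq3$. Therefore $W$ contains the ball of radius $r^{-1/2}$ about the origin.

Now put $p=r-1$ and take the marked lines produced in the proof of Theorem 3 or 4. They have a short placement if the original instance is solvable, and no placement otherwise. Lift the $k$th line to the graph of $\lambda_k$ over it in $\mathbb R^p\times\mathbb R$. Let $j\in\mathbb R^r$ be the vector of ones, and let $E$ be a fixed rational isomorphism from $\mathbb R^p$ onto the hyperplane perpendicular to $j$. Apply to the lifted lines the affine bijection

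$$(z,\zeta)\longmapsto z_0+\delta Ez+\delta^2\zeta j,\qquad z_0=-\Bigl(1-\frac1{2r}\Bigr)j.$$

Here $\delta=\delta_0/(L+1)$, with $L$ as in Lemma 3 and $\delta_0$ a small positive rational depending only on $r$. Adjoin the frame to the resulting lines.

Suppose there is a short placement. By (5), its lifted points and the graphs of its functions $h_l$ satisfy (12). As $\delta_0\to0$, the images of the points tend to $z_0$ and the images of the graphs tend to the hyperplane $j'z=-r+\frac12$, uniformly over all instances. Thus for small $\delta_0$ the points lie in $Q$. The edge midpoints and facet centers of $Q$ satisfy $j'z\geqq-r+1$, so they lie on the correct side of every graph. Choose these as the points on the frame lines, and choose facet hyperplanes as their supporting hyperplanes. Then (12) holds for the whole list.

Conversely, suppose the whole list is tangent to $W$. For small $\delta_0$, the point $\delta Ec_l$ is interior to $W$. It is obtained from the image of $(c_l,\lambda_l(c_l))$ by adding a positive multiple of $j$. Hence $g_l$ increases strictly in the direction $j$. In the coordinates $(z,\zeta)$ it is therefore a positive multiple of $\zeta-h_l(z)$, where $h_l$ is affine and agrees with $\lambda_l$ on the $l$th marked line. By (5) and (12), the marked lines have a placement. Theorem 6 is proved.

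## REFERENCES

Abrahamsen, M., A. Adamaszek, and T. Miltzow [2022]. The art gallery problem is ∃ℝ-complete. *Journal of the ACM* 69.

Abrahamsen, M., T. Miltzow, and N. Seiferth [2020]. Framework for ∃ℝ-completeness of two-dimensional packing problems. *Proceedings of FOCS 2020*.

Adler, I., and B. von Stengel [2026]. Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930.

Bárány, I., G. Kalai, and A. Pór [2023]. Erdős–Szekeres theorem for *k*-flats. *Discrete & Computational Geometry* 69.

Das, G., and M. T. Goodrich [1997]. On the complexity of optimization problems for 3-dimensional convex polyhedra and decision trees. *Computational Geometry* 8.

Dobbins, M. G., A. Holmsen, and T. Miltzow [2019]. A universality theorem for nested polytopes. arXiv:1908.02213.

Edelsbrunner, H., and R. Seidel [1986]. Voronoi diagrams and arrangements. *Discrete & Computational Geometry* 1.

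Gale, D., H. W. Kuhn, and A. W. Tucker [1951]. Linear programming and the theory of games. Chapter XIX of T. C. Koopmans (ed.), *Activity Analysis of Production and Allocation*. Wiley.

Hanoch, G., and M. Rothschild [1972]. Testing the assumptions of production theory: a nonparametric approach. *Journal of Political Economy* 80.

Lichtenstein, D. [1982]. Planar formulae and their uses. *SIAM Journal on Computing* 11.

Mnëv, N. E. [1988]. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346.

Richter-Gebert, J. [1996]. *Realization Spaces of Polytopes*. Lecture Notes in Mathematics 1643.

Shostak, R. [1981]. Deciding linear inequalities by computing loop residues. *Journal of the ACM* 28.

von Stengel, B. [2024]. Zero-sum games and linear programming duality. *Mathematics of Operations Research* 49.

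Tamassia, R., and I. G. Tollis [1986]. A unified approach to visibility representations of planar graphs. *Discrete & Computational Geometry* 1.

Varian, H. R. [1984]. The nonparametric approach to production analysis. *Econometrica* 52.
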